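# Limits of Products of Firmly Nonexpansive Mappings: A Topological Characterization in the Plane

Claude

*Autonomous unpublished manuscript*

We determine the pointwise limits of finite products of firmly nonexpansive mappings of the Euclidean plane. They are exactly the nonexpansive mappings that are locally uniform limits of orientation-preserving homeomorphisms, and the factors can be taken to be resolvents of equilibrium problems. It follows that every injective, orientation-preserving nonexpansive mapping of the plane is reached from the identity by a motion in which no distance ever increases. The characterization fails in every finite dimension greater than two.

## 1. Introduction

This paper asks which mappings can be reached by composing resolvents. Throughout, $H$ is a real Hilbert space.

*Definition 1.1.* A mapping $T$ from a subset of $H$ into $H$ is *firmly nonexpansive* if

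$$\|Tx-Ty\|^2\le\langle Tx-Ty,\,x-y\rangle \tag{1.1}$$

on its domain. We write $\Pi(H)$ for the closure, under pointwise convergence, of the finite products $T_m\cdots T_1$ of firmly nonexpansive mappings $T_j:H\to H$.

Cianciaruso, Marino, Muglia, and Yao [1] treat the mixed equilibrium problem

$$\text{Find } x\in C:\quad f_1(x,y)+f_2(x,y)+\langle Ax,y-x\rangle\ge0,\quad\forall y\in C, \tag{1.2}$$

by composing steps $T_n(I-r_nA)$, with $T_n$ firmly nonexpansive and $A$ $\alpha$-inverse strongly monotone. The hypotheses of their main theorem concern pointwise limits of these steps. When $r_n\le\alpha$, both factors are firmly nonexpansive. This raises the question of which limit operators can occur when arbitrarily many such steps are composed.

A finite product is averaged, and constants for compositions are given by Combettes and Yamada [2] and by Giselsson and Moursi [3]. These estimates do not describe $\Pi(H)$, because every nonexpansive mapping is a limit of averaged ones. In finite dimension there is a second, topological restriction: a member of $\Pi(\mathbb R^d)$ is a limit of orientation-preserving homeomorphisms.

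Theorem 3.1 shows that in the plane there is no further restriction. The approximating homeomorphisms need not satisfy any metric condition. The corresponding statement is false in $\mathbb R^d$ for $d\ge3$ (Proposition 3.6). In infinite dimension a classical construction shows that $\Pi(H)$ contains all nonexpansive mappings (Proposition 3.7).

The closest earlier results concern motions in which all distances vary monotonically. Connelly, Demaine, and Rote [4] and Streinu [5] straightened planar polygonal arcs by such motions, and Pardon [6] convexified rectifiable simple closed curves. A general contraction of a finite planar set is realized by such a motion in $\mathbb R^4$, but not always in the plane; see Bezdek and Connelly [7]. Corollary 3.3 gives a planar motion of an entire convex region, ending at any prescribed injective, orientation-preserving nonexpansive mapping.

We also find that a planar $L$-Lipschitz limit of homeomorphisms is a locally uniform limit of $L$-Lipschitz diffeomorphisms. Approximation in $W^{1,p}$, $1<p<\infty$, was obtained by Iwaniec and Onninen [8]. Daneri and Pratelli [9] control both constants of a bi-Lipschitz mapping, with a loss.

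Our proof uses the duality and lifting argument of [4]. Comparing lengths within homotopy classes, and showing that the most stretched curves do not cross, are ideas of Thurston [10]; see also Guéritaud and Kassel [11]. We perturb the plane to a large sphere, which plays the part of the perturbation of Rote, Santos, and Streinu [12].

## 2. Preliminaries

For nonexpansive mappings of $\mathbb R^d$, pointwise and locally uniform convergence coincide. Those with a prescribed value at one point form a compact metrizable space.

**Lemma 2.1.**

(1) *A firmly nonexpansive mapping on a subset of $H$ has a firmly nonexpansive extension to $H$.*

(2) *$\Pi(H)$ is closed under composition. $\Pi(\mathbb R^2)$ contains the orientation-preserving isometries and the mappings $\lambda I$, $0\le\lambda\le1$.*

(3) *Every member of $\Pi(\mathbb R^d)$ is a limit of products of smooth, strongly monotone, firmly nonexpansive mappings. These are orientation-preserving diffeomorphisms.*

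(4) *For a product $T_m\cdots T_1$ of firmly nonexpansive mappings, the mappings*

$$\big((1-t)I+tT_j\big)T_{j-1}\cdots T_1,\qquad 0\le t\le1,\quad j=1,\dots,m, \tag{2.1}$$

*form a path from $I$ to the product along which no distance increases. We call it the track of the product.*

*Proof.* For (1), apply the Kirszbraun–Valentine theorem to $2T-I$. In (2), closure under composition follows from equicontinuity. Translations, $\lambda I$, and $\cos\theta$ times the rotation by $\theta$ satisfy (1.1), and $\cos^m(\theta/m)\to1$. For (3), mollify each factor and replace the result $T$ by $(1-\eta)T+\eta I$. Both operations preserve (1.1). For (4), if $\|w\|^2\le\langle w,u\rangle$, then the convex function $\|(1-t)u+tw\|^2$ has nonpositive derivative at $t=1$. □

We write $\operatorname{per}P$ for the perimeter of the convex hull of a finite planar set $P$. The next lemma is the planar case of Gorbovickis's strict inequality for the mean width.

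**Lemma 2.2** (see [13])**.** *Let $P=(p_i)$ and $Y=(y_i)$ be $n$-tuples in $\mathbb R^2$ with $\|y_i-y_j\|\le\|p_i-p_j\|$ for all $i,j$. Then $\operatorname{per}Y<\operatorname{per}P$, unless an isometry sends every $p_i$ to $y_i$.*

A *configuration* is a tuple $P=(p_1,\dots,p_n)$ of distinct points of the plane. A segment $[p_i,p_j]$ is *primitive* if it contains no third point of $P$. For velocities $V=(v_1,\dots,v_n)$ put

$$s_{ij}(V)=\langle v_i-v_j,\,p_i-p_j\rangle. \tag{2.2}$$

A family $\mathcal G$ of primitive segments *blocks* $P$ if the conditions $s_{ij}(V)\le0$ for all pairs and $s_{ij}(V)=0$ on $\mathcal G$ force all $s_{ij}(V)$ to vanish. We need the following form of the argument in [4], which allows collinear triples.

**Lemma 2.3.** *Let $P$ be a configuration not contained in a line, and let $\mathcal G$ block $P$. Suppose that the members of $\mathcal G$ have disjoint relative interiors, and that each $p_i$ is the center of an open half-disc missing all of them. Then*

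(1) *every primitive segment on the boundary of $\operatorname{conv}P$ belongs to $\mathcal G$;*

(2) *every point of $P$ interior to a side of $\operatorname{conv}P$ is an end of a member of $\mathcal G$ not contained in that side.*

*Proof.* By Stiemke's theorem of the alternative, there are numbers $\omega_{ij}=\omega_{ji}$, positive for pairs outside $\mathcal G$, with $\sum_{i<j}\omega_{ij}s_{ij}\equiv0$. Equivalently,

$$\sum_{j\neq i}\omega_{ij}(p_i-p_j)=0,\quad\forall i. \tag{2.3}$$

Let $\nu_{ij}$ be a unit normal to $[p_i,p_j]$, and consider the symmetric matrix-valued measure

$$M=\sum_{i<j}\omega_{ij}\|p_i-p_j\|\,\nu_{ij}\otimes\nu_{ij}\;\mathcal H^1|_{[p_i,p_j]}. \tag{2.4}$$

Integration along the segments and (2.3) show that the rows of $M$ are curl-free. Hence $M=D^2\psi$ for a continuous piecewise affine function $\psi$, the Maxwell lifting. Subtracting an affine function, we have $\psi=0$ outside $\operatorname{conv}P$.

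Every point of the plane is the center of an open half-disc missing $\mathcal G$. There $M\ge0$, so $\psi$ is convex on the closed half-disc. Suppose $\max\psi>0$, and take a maximum point farthest from the origin. On the diameter of its half-disc, $\psi$ is convex and maximal at the midpoint, hence constant. This contradicts the choice of the point. Thus $\psi\le0$.

Suppose a primitive boundary segment is not in $\mathcal G$. Then every segment $[p_i,p_j]$ containing it has $\omega_{ij}>0$. So $\psi$ has a strictly convex crease there and vanishes on the outer side. It is therefore positive on the inner side, a contradiction. This proves (1).

If (2) fails at $p_k$, let $v_k$ be the inward normal and let the other velocities vanish. This $V$ shows that $\mathcal G$ does not block $P$. □

A path is *admissible* for a configuration if it meets the configuration at most at its initial and final times. Two admissible paths are *equivalent* if they are homotopic, with fixed ends, through admissible paths.

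Fix a configuration $Y$. Let $(Z,d)$ be the completion of the universal cover of $\mathbb R^2\setminus Y$, with the lifted length metric. The projection $\pi:Z\to\mathbb R^2$ is nonexpansive, and deck transformations act on $Z$ by isometries. The added points lie over $Y$ and are called *vertices*.

The space $Z$ is a simply connected piecewise Euclidean complex whose links are lines or circles of length $2\pi$. By the link condition it is CAT(0) [14, Chapter II.5]. We use the following standard properties.

(Z1) Local geodesics are geodesics. For a unit-speed geodesic $c$ and $z\in Z$, the function $d(c(t),z)^2-t^2$ is convex.

(Z2) Near a vertex there are polar coordinates $(t,\theta)$, $\theta\in\mathbb R$. For small $t$,

$$d\big((t,\theta),(t,\theta')\big)=2t\sin\tfrac12\min\{\pi,|\theta-\theta'|\}. \tag{2.5}$$

A small simple loop around the point of $Y$ below it induces the deck transformation $\theta\mapsto\theta\pm2\pi$.

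(Z3) Admissible paths lift to $Z$. The distance between the ends of a lift is the infimum of the lengths of equivalent paths. A distance between vertices is a sum of numbers $\|y_i-y_j\|$, so only finitely many such distances lie below any given bound.

A *marking* of a configuration $P$ is a homeomorphism $h$ of the plane with $h(p_i)=y_i$ for all $i$. For a primitive segment $\sigma$, let $\ell_h(\sigma)$ be the infimum of the lengths of paths equivalent to $h(\sigma)$. It is the length of the string $h(\sigma)$ pulled taut among pegs at $Y$.

If $S$ is a segment or a closed triangle whose relative interior misses $P$, a *section* over $S$ is a continuous $s:S\to Z$ with $\pi\circ s=h$ on $S$. Any lift of $h(x)$, for one $x\in S\setminus P$, determines a unique section. The ends of a section over a primitive segment $\sigma$ are at distance $\ell_h(\sigma)$.

**Lemma 2.4.** *For every $P'$ sufficiently close to a configuration $P$, there is a bijection $h\mapsto h'$ from the markings of $P$ to those of $P'$ with the following properties.*

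(1) *If $[p_i,p_j]$ is primitive, so is $[p_i',p_j']$, and $\ell_{h'}([p_i',p_j'])=\ell_h([p_i,p_j])$.*

(2) *If $[p_i',p_j']$ is primitive, then $\ell_{h'}([p_i',p_j'])\le\sum\ell_h(\sigma)$, where $\sigma$ runs over the primitive pieces of $[p_i,p_j]$.*

*Proof.* Let $\chi$ be a smooth function of small support with $\chi(0)=1$. The mapping $k=I+\sum_i\chi(\cdot-p_i)(p_i'-p_i)$ is a diffeomorphism, $C^1$-close to $I$, that takes $P$ to $P'$. Put $h'=h\circ k^{-1}$.

The path $k^{-1}([p_i',p_j'])$ is a graph of small height over $[p_i,p_j]$. When admissible, it is equivalent to that segment with arbitrarily small detours around the intermediate points of $P$. If there are none, we obtain (1). In general, the triangle inequality in $Z$ gives (2). □

## 3. Main Theorem

**Theorem 3.1.** *Let $C\subset\mathbb R^2$ be nonempty, closed, and convex, and let $g:C\to\mathbb R^2$ be nonexpansive. The following are equivalent:*

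(i) *$g$ is the restriction of a member of $\Pi(\mathbb R^2)$;*

(ii) *$g$ is a limit of orientation-preserving homeomorphisms of the plane, uniformly on bounded subsets of $C$.*

We derive it from a statement about finitely many points.

**Theorem 3.2.** *Let $X=(x_i)$ and $Y=(y_i)$ be configurations and let $\lambda>0$. Suppose that $X$ has an orientation-preserving marking $h$ with*

$$\ell_h([x_i,x_j])\le\lambda\|x_i-x_j\| \tag{3.1}$$

*for all primitive segments. Then some $G\in\Pi(\mathbb R^2)$ satisfies $\lambda Gx_i=y_i$ for all $i$.*

*Proof.* Dividing $Y$ and $h$ by $\lambda$, we assume $\lambda=1$. The plan is to contract $X$ as far as the taut strings permit, and to show that only a copy of $Y$ can stop the contraction.

*Step 1. We may assume that $X$ contains the vertices of an equilateral triangle on which $x_i\mapsto y_i$ is a translation.*

Choose coordinates $(\xi_1,\xi_2)$ in which the points of $X$ have negative first coordinates and distinct second coordinates. Let $W$ be a closed disc containing $h(\operatorname{conv}X)$ in its interior. Take a small equilateral triangle $\Delta'\subset h(\{\xi_1>1\})\setminus W$ with no horizontal side. By the planar Schoenflies and annulus theorems, we can change $h$ on a compact subset of $\{\xi_1>1\}$ so that it maps a triangle $\Delta$ in this half-plane onto $\Delta'$ by a translation.

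Add the vertices of $\Delta'$ to $Y$. This does not increase $\ell_h$ on the old segments, because paths and homotopies can be projected onto $W$.

Let $k_N$ be the homeomorphism that preserves $\xi_2$, fixes $\{\xi_1\le0\}$, compresses $\{0\le\xi_1\le N+1\}$ linearly onto $\{0\le\xi_1\le1\}$, and is a translation beyond. Add the vertices of $\Delta+(N,0)$ to $X$, and use the marking $h\circ k_N$. Then (3.1) holds for the old segments and for the sides of the triangle.

A segment from an old point to a new one is sent by $k_N$ to a path with three straight pieces. As $N\to\infty$, this path tends to an admissible path whose first and last pieces are horizontal, and it is eventually equivalent to that path. Its taut length is thus eventually constant, while the length of the segment tends to infinity. Hence (3.1) holds for large $N$.

We keep the notation $X,Y$ for the enlarged configurations and translate $X$ so that $x_1=0$.

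*Step 2. Choice of the parameters.*

Let $\mathcal P$ be the set of configurations $(Gx_i)$ with $G\in\Pi(\mathbb R^2)$ and $Gx_1=0$. Put

$$\mathcal Q=\{P\in\mathcal P:\ \|p_i-p_j\|\ge\tfrac23\|y_i-y_j\|,\ \forall i,j\}. \tag{3.2}$$

This set is compact and contains $X$. None of its members lies on a line, since each side of the triangle of Step 1 keeps between $2/3$ and all of its length.

Adding an infinitesimal rigid motion to $V$ does not change $s_{ij}(V)$. So we can normalize $V$ by requiring that $v_1=0$ and that $v_2$ be parallel to $p_2$. For a noncollinear $P$, a normalized $V$ with all $s_{ij}(V)=0$ vanishes. By compactness there is $K$ such that

$$\max_i\|v_i\|\le K\sum_{i<j}|s_{ij}(V)| \tag{3.3}$$

for all $P\in\mathcal Q$ and all normalized $V$.

For $R>0$, let $d_R(x,y)$ be $R$ times the angle between $(x,R)$ and $(y,R)$ in $\mathbb R^3$. This makes the plane an open hemisphere of radius $R$ whose geodesics are the straight segments. We have $d_R(x,y)\le\|x-y\|$. As $R\to\infty$, $d_R$ tends to the Euclidean distance in $C^1$ on compact sets off the diagonal.

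Put $E(P)=\sum_{i<j}\|p_i-p_j\|^2$, and fix $\varepsilon>0$ with $\varepsilon(1+E(X))\le\log(3/2)$. Take $R\ge1/\varepsilon$ so large that $\|x_i-x_j\|\le e^\varepsilon d_R(x_i,x_j)$ for all $i,j$, and that

$$\frac{d}{dt}\Big|_{t=0}\log d_R(p_i+tv_i,\,p_j+tv_j)\ge-\frac\varepsilon2 \tag{3.4}$$

whenever $P\in\mathcal Q$, $\max_k\|v_k\|\le K$, and $s_{ij}(V)=0$.

*Step 3. The function $\Phi=\log\Lambda+\varepsilon E$ attains its minimum on $\mathcal P$, where*

$$\Lambda(P)=\min_{h}\ \max_{[p_i,p_j]\text{ primitive}}\frac{\ell_h([p_i,p_j])}{d_R(p_i,p_j)}. \tag{3.5}$$

The minimum over markings exists by (Z3), and $\Lambda$ is lower semicontinuous by Lemma 2.4(1). Cutting a segment into primitive pieces gives

$$\|y_i-y_j\|\le\Lambda(P)\,d_R(p_i,p_j),\quad\forall i,j. \tag{3.6}$$

Since $\Lambda(X)\le e^\varepsilon$, the inequality $\Phi(P)\le\Phi(X)$ implies

$$\Lambda(P)\le e^{\varepsilon(1+E(X))}\le\tfrac32, \tag{3.7}$$

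and so $P\in\mathcal Q$. The claim follows by compactness.

Fix a minimizer $P$ and an optimal marking $h$. Write $\Lambda=\Lambda(P)$ and $\delta=\Lambda d_R$, a spherical metric of radius $\varrho=\Lambda R$. Every primitive segment satisfies

$$\ell_h([p_i,p_j])\le\delta(p_i,p_j). \tag{3.8}$$

Call it *tight* if equality holds.

*Step 4. The tight segments block $P$.*

Otherwise there is a normalized $V$ with all $s_{ij}(V)\le0$, with equality on tight segments, and with $\sum_{i<j}s_{ij}(V)=-1$. By (3.3), $\max\|v_i\|\le K$. For small $\eta>0$ put $w_i=v_i-\eta p_i$ and $p_i(t)=p_i+tw_i$.

All the numbers $\langle w_i-w_j,p_i-p_j\rangle$ are negative. Hence $p_i\mapsto p_i(t)$ satisfies (1.1) for small $t>0$, and $P(t)\in\mathcal P$ by Lemma 2.1.

We estimate $\Lambda(P(t))$ by Lemma 2.4(2). If some primitive piece of $[p_i,p_j]$ is not tight, this pair contributes less than $\Lambda$ for small $t$. If all pieces are tight, then $s_{ij}(V)=0$. By (3.4), for $\eta$ small enough the pair then contributes at most $\Lambda e^{\varepsilon t}$ for small $t$. Also $\frac{d}{dt}E(P(t))\le-2$ at $t=0$. Therefore

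$$\Phi(P(t))\le\Phi(P)-\varepsilon t+o(t), \tag{3.9}$$

which contradicts minimality.

For a section $s$ over a tight segment $\sigma$, let $\bar s:\sigma\to Z$ be the geodesic with the same ends as $s$, parametrized isometrically by $(\sigma,\delta)$.

*Step 5. Let $x$ be interior to a tight segment $\sigma$ with section $s$. Let $p\in P$ lie off the line of $\sigma$, with no point of $P$ on the open segment $(x,p)$. If $v$ is the other end of the section over $[x,p]$ starting at $s(x)$, then*

$$d(\bar s(x),v)<\delta(x,p). \tag{3.10}$$

Let $u$ be the $\delta$-distance from a point off the line of $\sigma$, as a function of arclength on $\sigma$. Then $|u'|<1$, and the spherical cosine law gives

$$(u^2)''=2u'^2+2(1-u'^2)\frac u\varrho\cot\frac u\varrho<2. \tag{3.11}$$

By (Z1), for every $w\in Z$ and every $q$ off that line,

$$z\longmapsto d(\bar s(z),w)^2-\delta(z,q)^2\quad\text{is strictly convex in arclength on }\sigma. \tag{3.12}$$

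We prove (3.10) by induction on the Euclidean distance from $p$ to the line of $\sigma$. Let $(a,b)\subset\sigma$ be the maximal open interval containing $x$ such that $(z,p)$ misses $P$ for all $z\in(a,b)$. The triangle $abp$ has no point of $P$ in its interior. So $s|_{[a,b]}$ extends to a section over it, with $s(p)=v$.

We claim that $d(\bar s(a),v)\le\delta(a,p)$. If $a\in P$, then $\bar s(a)=s(a)$, and we add (3.8) over the primitive pieces of $[a,p]$. If $a\notin P$, maximality gives a first point $p'\in P$ on $(a,p)$, which is closer to the line of $\sigma$. We apply the induction hypothesis to $[a,p']$ and (3.8) to the remaining pieces.

The same inequality holds at $b$. Now (3.12), with $w=v$ and $q=p$, gives (3.10).

*Step 6. Tight segments do not cross, and each point of $P$ is the center of an open half-disc missing them.*

Suppose a tight segment $[p,p']$ crosses $\sigma$ at $x$. Take its section through $s(x)$ and apply Step 5 to both halves. We obtain

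$$\ell_h([p,p'])<\delta(p,x)+\delta(x,p')=\delta(p,p'), \tag{3.13}$$

a contradiction.

Now fix $p\in P$ and a vertex $v$ over $h(p)$. Measure directions at $p$ by their $\delta$-angle $\varphi\in\mathbb R$. Lift the short rays from $p$ to sections starting at $v$, continuously in $\varphi$. If $\varphi$ is the direction of a tight segment, this determines a section $s$ over it. Let $\theta(\varphi)$ be the polar angle at which $\bar s$ leaves $v$. By (Z2),

$$|\theta(\varphi+2\pi)-\theta(\varphi)|=2\pi. \tag{3.14}$$

We claim that, for tight directions,

$$0<\varphi'-\varphi<\pi\quad\Longrightarrow\quad|\theta(\varphi')-\theta(\varphi)|<\varphi'-\varphi. \tag{3.15}$$

Let $\sigma,\sigma'$ be the segments and $s,s'$ their sections. Choose $x\in\sigma$ and $z\in\sigma'$ at a small $\delta$-distance $t$ from $p$, so that the triangle $pxz$ meets $P$ only in $p$. Let $z_1\in\sigma'$ be farthest from $p$ such that $(x,z')$ misses $P$ for all $z'\in(p,z_1)$. A single section over the triangle $pxz_1$ agrees with both $s$ and $s'$.

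The side $[x,z_1]$ contains a point of $P$. Cut it at all such points. Apply Step 5 to the first piece, and to the last if $z_1\notin P$, and apply (3.8) to the others. This gives $d(\bar s(x),\bar s'(z_1))\le\delta(x,z_1)$. With $p$ in place of $z_1$, equality holds. By (3.12) on $\sigma'$,

$$d(\bar s(x),\bar s'(z))\le\delta(x,z)<2t\sin\frac{\varphi'-\varphi}2. \tag{3.16}$$

The last inequality follows from $\sin\frac{\delta(x,z)}{2\varrho}=\sin\frac t\varrho\,\sin\frac{\varphi'-\varphi}2$ and the strict concavity of the sine. Comparing (3.16) with (2.5) proves (3.15).

If there are tight segments at $p$ and all gaps between their directions are less than $\pi$, then summing (3.15) contradicts (3.14). So the required half-disc exists.

*Step 7. The $\delta$-length $L$ of the boundary of $\operatorname{conv}P$ satisfies*

$$L\le\operatorname{per}Y. \tag{3.17}$$

By Steps 4 and 6, Lemma 2.3 applies to the tight segments. In particular, all primitive boundary segments are tight.

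At a boundary point $p\in P$, let the interior directions run from $\varphi$ to $\varphi+\beta$, where $\beta\le\pi$. Then $|\theta(\varphi+\beta)-\theta(\varphi)|<\pi$. For $\beta<\pi$ this follows from (3.15). For $\beta=\pi$ we use (3.15) twice, with the direction supplied by Lemma 2.3(2). Hence, by (3.14),

$$|\theta(\varphi+2\pi)-\theta(\varphi+\beta)|>\pi. \tag{3.18}$$

Let $\Gamma$ follow the boundary, with a small exterior detour around each of the $m$ points of $P$ on it. Lift $h(\Gamma)$, traversed repeatedly, to $Z$. The resulting sections over the boundary segments join a sequence of vertices $z_k$. We have $z_{k+m}=\gamma z_k$, where $\gamma$ is the deck transformation of the loop.

By (3.18) and (Z2), the geodesics $[z_k,z_{k+1}]$ form a local geodesic, hence a geodesic. Thus

$$d(z_0,\gamma^Nz_0)=NL,\quad\forall N\ge1. \tag{3.19}$$

On the other hand, $h(\Gamma)$ is a Jordan curve surrounding $Y$. Up to orientation, it is freely homotopic in $\mathbb R^2\setminus Y$ to the boundary of the $\eta$-neighborhood of $\operatorname{conv}Y$. So some $z\in Z$ has $d(z,\gamma z)\le\operatorname{per}Y+2\pi\eta$, and

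$$NL\le2d(z_0,z)+N(\operatorname{per}Y+2\pi\eta). \tag{3.20}$$

Letting $N\to\infty$ and then $\eta\to0$ gives (3.17).

*Step 8. Conclusion.*

Let $\varepsilon\to0$, so that $R\to\infty$. Along a subsequence, $P\to P^*\in\mathcal Q$ and $\Lambda\to\Lambda^*$. By (3.6) and (3.7), $0<\Lambda^*\le1$. From (3.6) and (3.17),

$$\|y_i-y_j\|\le\Lambda^*\|p_i^*-p_j^*\|,\qquad \operatorname{per}(\Lambda^*P^*)\le\operatorname{per}Y. \tag{3.21}$$

Lemma 2.2 gives an isometry $U$ with $U(\Lambda^*p_i^*)=y_i$. By Lemma 2.1(2), $\Lambda^*p_i^*=G_0x_i$ for some $G_0\in\Pi(\mathbb R^2)$.

The mapping $G_0$ preserves the side lengths of the triangle of Step 1. Along the track of a product close to $G_0$, these lengths stay close to their initial value, so the triangle never degenerates. Thus $G_0$ preserves its orientation. Since $UG_0$ translates its vertices, $U$ preserves orientation. Hence $G=UG_0$ belongs to $\Pi(\mathbb R^2)$. □

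*Proof of Theorem 3.1.* Lemma 2.1(3) shows that (i) implies (ii). Assume (ii), and let $X$ be a configuration in $C$. We construct $Y$ close to $g(X)$ and a marking that nearly satisfies (3.1) with $\lambda=1$. Some care is needed because $g$ may identify points.

Let $b>0$ be smaller than all distances between distinct points of $g(X)$. Cut each primitive segment into at most $m$ pieces of length less than $b/4$. For $0<\rho<b/20$, take an orientation-preserving homeomorphism $h_0$ with $\|h_0-g\|<\rho$ on $\operatorname{conv}X$.

For $0<\tau<1$, let $k_\tau$ be a homeomorphism that is radial in each disc $B(a,2\rho)$, $a\in g(X)$, is the homothety of ratio $\tau$ on $B(a,\rho)$, and is the identity elsewhere. Put $h=k_\tau\circ h_0$ and $Y=h(X)$. Then $\|h-g\|\le3\rho$ on $\operatorname{conv}X$.

We bound the distance between the ends of a lift of $h([z,z'])$, for each piece $[z,z']$.

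If $g([z,z'])$ stays farther than $4\rho$ from $g(X)$, then $h=h_0$ on the piece, and the linear homotopy from $h$ to $g$ misses $Y$. The distance is at most $\|z-z'\|+2\rho$.

Otherwise $g([z,z'])$ comes within $4\rho$ of some $a\in g(X)$. Then $h_0([z,z'])\subset B(a,b/2)$, and all points of $h_0(X)$ in this disc lie in $B(a,\rho)$. So this path is equivalent, relative to $h_0(X)$, to a radial segment, followed by a rectifiable path in $\overline B(a,\rho)$, followed by a radial segment. The radial segments may be trivial. After applying $k_\tau$, their total length is at most

$$\|h(z)-a\|+\|h(z')-a\|\le\|z-z'\|+14\rho. \tag{3.22}$$

The length of the middle path is multiplied by $\tau$.

Adding over the pieces, we get, for fixed $\rho$ and $h_0$,

$$\ell_h([x_i,x_j])\le\|x_i-x_j\|+14m\rho+O(\tau). \tag{3.23}$$

Choose first $\rho$ and then $\tau$ small. Theorem 3.2 applies with $\lambda$ arbitrarily close to $1$, and gives members of $\Pi(\mathbb R^2)$ arbitrarily close to $g$ on $X$. Letting $X$ increase to a dense subset of $C$ and using compactness, we obtain (i). □

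We now draw two consequences in the plane.

**Corollary 3.3.** *Let $C\subset\mathbb R^2$ be closed and convex with nonempty interior. Let $g:C\to\mathbb R^2$ be injective, orientation preserving, and nonexpansive. Then $g$ extends to a member of $\Pi(\mathbb R^2)$. Moreover, there is a continuous family of injective mappings $g_t:C\to\mathbb R^2$, with $g_0=I$ and $g_1=g$, such that $t\mapsto\|g_tx-g_ty\|$ is nonincreasing for all $x,y\in C$.*

*Proof.* By the Schoenflies theorem, the restriction of $g$ to the intersection of $C$ with a large closed disc extends to an orientation-preserving homeomorphism of the plane. So Theorem 3.1 applies.

Take products as in Lemma 2.1(3) converging to $g$ on $C$, and fix distinct $a,b\in C$. Normalize each mapping on their tracks by an orientation-preserving isometry, so that $a$ goes to $0$ and $b$ to the positive first axis. A subsequence of the normalized tracks converges, in the Hausdorff metric, to a compact connected set $\mathcal K$ of mappings on $C$.

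The set $\mathcal K$ contains the normalizations of $I$ and $g$. By Lemma 2.1(4), the distance functions $\|\phi x-\phi y\|$, $\phi\in\mathcal K$, are totally ordered and lie between those of $g$ and $I$. Thus each $\phi$ is injective. It preserves orientation, by continuity of the degree. Two members with the same distance function therefore coincide.

For a dense sequence of pairs $a_k\ne b_k$ in $C$, put

$$F(\phi)=\sum_k2^{-k}\frac{\|\phi a_k-\phi b_k\|}{\|a_k-b_k\|}. \tag{3.24}$$

This function is continuous and injective on $\mathcal K$, so it is a homeomorphism onto a compact interval. Traverse $\mathcal K$ with $F$ decreasing, and add rigid motions at both ends. □

**Corollary 3.4.** *Let $L>0$.*

(1) *If an $L$-Lipschitz mapping of the plane is a locally uniform limit of homeomorphisms, then it is a locally uniform limit of $L$-Lipschitz $C^\infty$ diffeomorphisms.*

(2) *Let $x_1,\dots,x_n$ be distinct. Suppose a homeomorphism $h$ of the plane sends each $[x_i,x_j]$ to a curve of length at most $L\|x_i-x_j\|$. Then for every $\varepsilon>0$ some $(L+\varepsilon)$-Lipschitz $C^\infty$ diffeomorphism of the plane agrees with $h$ at all $x_i$.*

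*Proof.* Passing to a subsequence and composing with a reflection if necessary, we may assume that the homeomorphisms preserve orientation. Apply Theorem 3.1, after division by $L$, or Theorem 3.2. Then use Lemma 2.1(3). In (2), correct the small errors at the $x_i$ by a compactly supported diffeomorphism $C^1$-close to $I$. □

Next we return to problem (1.2). Let $T_r$ denote the resolvent of a pair of bifunctions satisfying the hypotheses of [1, Lemma 3.5]. By that lemma, $T_r$ is firmly nonexpansive on $H$.

**Proposition 3.5.** *$\Pi(H)$ is the pointwise closure of the products of steps $T_r(I-rA)$, where $A:H\to H$ is $\alpha$-inverse strongly monotone, $0<r\le\alpha$, and all the data may change between steps. Steps with $A=0$ and $f_2=0$ suffice.*

*Proof.* For $r\le\alpha$, the mapping $rA$ satisfies (1.1), and hence so does $I-rA$.

Conversely, let $T$ be firmly nonexpansive and put $T'=(1-\eta)T+\eta I$, $0<\eta<1$. This mapping is Lipschitz and strongly monotone, so it is bijective. By (1.1), $B=(T')^{-1}-I$ is monotone, and it is also Lipschitz. The bifunction $f_1(x,y)=\langle Bx,y-x\rangle$ on $H\times H$, with $f_2=0$, satisfies the hypotheses of [1, Lemma 3.5]. Its resolvent for $r=1$ is $T'$, which tends to $T$ as $\eta\to0$. □

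It remains to examine the other dimensions. On the line, the firmly nonexpansive mappings are the nondecreasing nonexpansive ones, and the analogue of Theorem 3.1 is immediate.

**Proposition 3.6.** *For every finite $d\ge3$, some orientation-preserving nonexpansive homeomorphism of $\mathbb R^d$ is not in $\Pi(\mathbb R^d)$.*

*Proof.* There is a simple polygonal arc with five edges in $\mathbb R^3$ that cannot be straightened through simple polygonal arcs with the same edge lengths [15, 16]. Let $c:[0,l]\to\mathbb R^3$ be its arclength parametrization, with $c(0)=0$. Identify $[0,l]$ with the segment $\sigma=[0,le_1]$, and put $g=c\circ\operatorname{proj}_\sigma$.

We first show that $g$ is a limit of orientation-preserving nonexpansive homeomorphisms. Round the corners to obtain a nearby smooth embedding $\tilde c$ with $\|\tilde c'\|\le1$. By isotopy extension, $\tilde c$ extends to a diffeomorphism $\Psi$ of $\mathbb R^3$ equal to $I$ outside a compact set. For a large ball $D$ centered at $0$, put

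$$S_\eta=\big((1-\eta)\operatorname{proj}_\sigma+\eta I\big)\circ\big((1-\eta)\operatorname{proj}_D+\eta I\big). \tag{3.25}$$

This is an orientation-preserving bi-Lipschitz homeomorphism. If $\|x\|\le\eta^{-1/2}$, then $S_\eta x$ is within $\sqrt\eta$ of $\sigma$, where $\|D\Psi\,e_1\|\le1+o(1)$. So $\|D(\Psi\circ S_\eta)\|\le1+o(1)$ almost everywhere in this region. Outside it, $\|DS_\eta\|=O(\sqrt\eta)$. Thus $\Psi\circ S_\eta$ is $(1+o(1))$-Lipschitz, and it tends to $\tilde c\circ\operatorname{proj}_\sigma$ on $D$. Rescaling proves the assertion.

Since $\Pi(\mathbb R^d)$ is closed, it suffices to show that $G=g\times I_{d-3}$ is not in it. Suppose it is. Take the tracks of approximating products, translated to fix $0$, and pass to a Hausdorff limit. We get a connected set $\mathcal K$ containing $I$ and $G$, whose members satisfy

$$\|Gu-Gw\|\le\|\phi u-\phi w\|\le\|u-w\|. \tag{3.26}$$

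Each $\phi\in\mathcal K$ is isometric on every fiber $\{x\}\times\mathbb R^{d-3}$. Hence $\phi(x,s)=\phi_0(x)+U_xs$, with $U_x$ a linear isometric embedding. Letting $s\to\infty$ in the upper bound shows first that $U_x=U$ is independent of $x$, and then that $\phi_0(x)\perp\operatorname{ran}U$.

By (3.26), $\phi_0|_\sigma$ is a simple polygonal arc with the edge lengths of $c$. It lies in the three-dimensional space $(\operatorname{ran}U)^\perp$, which depends continuously on $\phi$. The simple arcs with given edge lengths and initial point form an open subset of $(S^2)^5$. So the property of being straightenable is locally constant on $\mathcal K$. It holds for $I$ and fails for $G$, contradicting connectedness. □

The last proposition is a direct use of the classical motion through additional dimensions employed in [7].

**Proposition 3.7.** *If $H$ is infinite dimensional, then $\Pi(H)$ consists of all nonexpansive mappings $H\to H$.*

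*Proof.* Let $(a_i)$ and $(b_i)$ be finite tuples in orthogonal subspaces, with $\|b_i-b_j\|\le\|a_i-a_j\|$. Put $z_i(\theta)=a_i\cos\theta+b_i\sin\theta$ on $[0,\pi/2]$. Each difference $z=z_i-z_j$ satisfies $\langle z,z'\rangle\le0$ and

$$z(\theta)=z(\theta+\tau)\cos\tau-z'(\theta+\tau)\sin\tau. \tag{3.27}$$

Hence $z_i(\theta)\mapsto z_i(\theta+\tau)\cos\tau$ is well defined and satisfies (1.1), also after rescaling both sides. By Lemma 2.1(1), a product of $m$ factors sends $a_i$ to $\cos^m(\pi/2m)\,b_i$, which tends to $b_i$.

Now let $g$ be nonexpansive and let $x_1,\dots,x_n\in H$. Choose a linear isometry $U$ from the span of all $x_i$ and $gx_i$ into its orthogonal complement. Apply the construction first to $x_i\mapsto Ugx_i$ and then to $Ugx_i\mapsto gx_i$. □

*Remark 3.8.* The bound $r\le\alpha$ in Proposition 3.5 cannot be enlarged in the plane. For $Ax=(\xi_1/\alpha,0)$ and $r>\alpha$, the step $I-rA$ reverses orientation. Also, Theorem 3.1 is qualitative: its proof gives no bound on the number of factors needed for a given accuracy.
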